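\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Memoryless Consensus of Single Integrators with Unknown High-frequency Gain Signs under Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known consensus algorithms for agents with unknown control directions rely on a controller state or a clock. The nonlinear PI algorithms of Wang, Psillakis and Sun use two integrators per agent. This paper shows that single-integrator (SI) agents need none. We construct one smooth, static, time-invariant feedback of an agent's position and consensus error that yields consensus with bounded states for any number of agents and any nonzero constant gains. The topology must be uniformly jointly strongly connected, with nonzero weights between unknown positive bounds. This is an existence result, and the transients may be very large. We also show that no locally Lipschitz static feedback can relax strong connectivity to a spanning tree. For double-integrator (DI) agents the answer is the opposite. Every locally Lipschitz static feedback that uses the signals of the nonlinear PI algorithm, and vanishes at zero velocity and error, fails on some two-agent network covered by that algorithm, whereas one integrator is enough.
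\end{abstract}

\begin{IEEEkeywords}
Unknown control directions, consensus, static feedback, controller order, switching topologies.
\end{IEEEkeywords}

\section{Introduction}

In a consensus protocol each agent steers towards its neighbors. An agent that does not know the sign of its control gain cannot tell which input will do so. The two standard remedies, the Nussbaum gain \cite{nussbaum} and nonlinear PI control \cite{ortega}, both integrate an error signal and let the integral reverse the sign of the feedback.

Nussbaum gains were applied to networks in \cite{chen,peng}, and the large literature that followed is reviewed in \cite{survey}. Nonlinear PI control was used in \cite{psillakis} for switching among balanced and strongly connected graphs. Wang, Psillakis and Sun \cite{wps} extended it to unbalanced topologies that have a jointly strongly connected basis, for both SI and DI agents. Later designs attach further dynamics to each agent. They cover nonlinear agents \cite{pitransform}, fixed graphs with a spanning tree \cite{gwang}, and time-varying graphs that only jointly contain one \cite{liuhuang,wps2}. For a single plant, funnel control \cite{funnel} and extremum seeking \cite{scheinker} dispense with the controller state, but both depend explicitly on time.

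It is natural to ask how far the controllers of \cite{wps} can be reduced, and at first sight some memory seems indispensable. Under static time-invariant feedback on a fixed graph, reversing all the gains reverses time. Every trajectory would therefore have to approach consensus both as $t\to+\infty$ and as $t\to-\infty$. For this reason no such feedback can regulate one integrator of unknown sign to a point. To our knowledge, no static time-invariant solution of the consensus problem has been reported, even for a fixed graph.

This paper makes three contributions. First, we construct such a solution for SI agents (Theorem \ref{thm:main}). It is smooth, it is the same for all agents and networks, and it uses only the two signals used in \cite{wps}. It gives all the conclusions of \cite[Theorem 1]{wps} under a weaker hypothesis, namely uniform joint strong connectivity with nonzero weights bounded above and below.

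Second, we find the limits of locally Lipschitz static feedback. On a finite list of recurring graphs, it can achieve bounded consensus if and only if the union of the graphs is strongly connected (Corollary \ref{cor:iff}). A law that vanishes at zero error and achieves bounded consensus on all strongly connected graphs cannot be semialgebraic (Theorem \ref{thm:semi}). Nor can it tolerate arbitrarily weak links or unbounded reactivation times (Section \ref{sec:examples}).

Third, we show that under the switching topologies of \cite{wps}, DI agents admit no locally Lipschitz static law that uses the signals of \cite{wps} and vanishes at zero velocity and error (Theorem \ref{thm:di}). Within this class of controllers, the least number of controller states per agent is thus zero for SI agents and one for DI agents.

Section \ref{sec:prelim} states the problem and three lemmas. Section \ref{sec:main} contains the construction and the lower bounds, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} lists open questions.

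\textbf{Notations:} $\mathbf 1$ is the vector of ones. For a set $B$ of times, $|B|$ is its Lebesgue measure and $1_B$ its indicator. Differential relations hold almost everywhere. We use freely that the minimum or maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of each function that attains it.

\section{Problem formulation and preliminaries}\label{sec:prelim}

\subsection{Preliminaries}

The agents form the set $\mathcal V=\{1,\ldots,N\}$, $N\ge2$. A topology is given by piecewise continuous weights $a_{ik}(t)\ge0$ with $a_{ii}=0$. When $a_{ik}(t)>0$ we say that the edge $(k,i)$ is present, that $k$ is a neighbor of $i$, or that $i$ listens to $k$.

\begin{definition}\label{def:regular}
Switching among weighted digraphs $\mathcal G_1,\ldots,\mathcal G_M$ is \emph{regular} if there are $\tau_{\min},\tau_{\max}>0$ such that switching times are at least $\tau_{\min}$ apart and no $\mathcal G_\ell$ stays inactive for longer than $\tau_{\max}$.
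\end{definition}

The standing assumption of \cite{wps} is regular switching among graphs with a \emph{jointly strongly connected basis}. This means the following. Keep, from each graph, only the strongly connected components that receive no edge from outside. Then the union of what is kept must be strongly connected on $\mathcal V$. The property holds whenever one of the graphs is strongly connected, and it implies that the union of the graphs is strongly connected. Our construction needs less.

\begin{assumption}\label{as:graph}
There are unknown constants $\Lambda\ge1$ and $T\ge\tau>0$ such that
\begin{itemize}
\item[(i)] $\sum_k a_{ik}(t)\le\Lambda$ for all $i$ and $t$;
\item[(ii)] every nonzero weight is at least $1/\Lambda$;
\item[(iii)] in every time interval of length $T$, the edges that are present for a total time of at least $\tau$ form a strongly connected graph on $\mathcal V$.
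\end{itemize}
\end{assumption}

\begin{remark}\label{rem:regular}
Regular switching among graphs with a strongly connected union satisfies Assumption \ref{as:graph} with $\tau=\tau_{\min}$ and $T=\tau_{\max}+2\tau_{\min}$. In particular, all the topologies of \cite{wps} do.
\end{remark}

\begin{lemma}\label{lem:prop}
Let Assumption \ref{as:graph} hold, and fix an agent $i$, a time $t$ and $\varepsilon\ge0$. Suppose that $z\in\mathbb R^N$ is nonnegative at $i$ and at its neighbors, and that $\sum_k a_{ik}(t)(z_k-z_i)\le\varepsilon$. Then $z_k+\varepsilon\le2\Lambda^2(z_i+\varepsilon)$ for each neighbor $k$.
\end{lemma}
\begin{pf}
We have $z_k/\Lambda\le\sum_l a_{il}(t)z_l\le\Lambda z_i+\varepsilon$.
\end{pf}

\subsection{Problem formulation}

SI agents obey $\dot x_i=b_iu_i$. DI agents obey $\dot x_i=v_i$, $\dot v_i=b_iu_i$. All variables are scalar.

\begin{assumption}\label{as:gain}
Each gain $b_i$ is a nonzero constant whose sign and size are unknown.
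\end{assumption}

We write $P=\{i:b_i>0\}$, $Q=\{i:b_i<0\}$, $\overline b=\max_i|b_i|$ and $\underline b=\min_i|b_i|$. The controllers of \cite{wps} use the agent's own state and one signal from its neighbors. For SI and DI agents this signal is, respectively,
\[
e_i=\sum_k a_{ik}(t)(x_i-x_k),\qquad r_i=\sum_k a_{ik}(t)\big[v_i-v_k+\rho(x_i-x_k)\big],
\]
where $\rho>0$ is a design constant.

\begin{definition}
A \emph{memoryless law} is $u_i=g(x_i,e_i)$ for SI agents, or $u_i=g(x_i,v_i,r_i)$ for DI agents, with $g$ locally Lipschitz. Put $G(x,e)=g(x,e)$ in the first case and $G(x,e)=g(x,0,e)$ in the second. The law is \emph{noninvasive} if $G(x,0)=0$ for all $x$.
\end{definition}

A noninvasive law applies no input to agents that agree and are at rest. The controllers of \cite{wps} share this property. For given gains and topology, a law \emph{achieves consensus} if every solution exists on $[0,\infty)$ and the differences between the agents' states tend to zero. It achieves \emph{bounded consensus} if every solution is also bounded.

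The next lemma shows that a successful law must treat the two signs of the error differently.

\begin{lemma}\label{lem:side}
Suppose that a memoryless law achieves consensus of two SI agents, or of two DI agents, for all $b_1,b_2\in\{-1,1\}$ and all constant weights $a_{12},a_{21}>0$. Then $G$ has no zero with $e<0$, or no zero with $e>0$.
\end{lemma}
\begin{pf}
See Appendix \ref{app:side}.
\end{pf}

Reflecting the states, and reversing $g$ together with all the gains, are symmetries of the problem. Whenever Lemma \ref{lem:side} applies we may therefore assume that
\begin{equation}\label{eq:pos}
G(x,e)>0\quad\text{for all }x\in\mathbb R,\ e<0 .
\end{equation}
For SI agents, this condition reduces consensus to boundedness.

\begin{lemma}\label{lem:min}
Consider SI agents under Assumptions \ref{as:graph} and \ref{as:gain}, with a memoryless law that satisfies \eqref{eq:pos} and $|g(x,e)|\le c|e|$ for some constant $c$. Every solution exists on $[0,\infty)$, and $m(t)=\min_ix_i(t)$ is monotone from some time on. Every bounded solution converges to a multiple of $\mathbf 1$.
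\end{lemma}
\begin{pf}
See Appendix \ref{app:min}.
\end{pf}

Monotonicity of the extreme positions is a standard tool for known signs \cite{moreau}. Here it survives only for the minimum, which may move in either direction.

\section{Main results}\label{sec:main}

\subsection{Consensus algorithm design for SI agents}

Fix $K>0$ and a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $n\ge1$ let
\[
R_n=\exp(n^7),\qquad \psi_n(y)=\exp(-n^5/y)\quad(y>0).
\]
Set $g_n(x,e)=0$ for $x\le-R_n$. For $x>-R_n$ set
\begin{equation}\label{eq:gn}
g_n(x,e)=R_n\big[1-\theta(y/2)\big]\big[\psi_n(y)\,\theta(n^4|s|)-\psi_n(4y)\,\theta(n^2s)\big],\qquad y=1+\frac{x}{R_n},\quad s=\frac{e}{x+R_n}.
\end{equation}
Let $E(x,e)=\exp((1+x^2)/e)$ for $e<0$ and $E(x,e)=0$ for $e\ge0$. With $\chi=1-\theta((x^2+e^2)/K^2)$, define
\begin{equation}\label{eq:law}
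g_0=-\chi e+(1-\chi)E,\qquad g=g_0+\sum_{n\ge n_0}g_n .
\end{equation}
Here $n_0\ge1$ is chosen so that $R_n\ge2n^4K$ for all $n\ge n_0$. Since $\exp(-z)\le2/z^2$ for $z>0$, we have
\begin{equation}\label{eq:small}
\psi_n(4y)\le128\,n^{-10}y\qquad(0<y\le4).
\end{equation}

\begin{lemma}\label{lem:g}
The function \eqref{eq:law} has the following properties.
\begin{itemize}
\item[(a)] It is $C^\infty$, it equals $-e$ for $x^2+e^2\le K^2$, and it satisfies the hypotheses of Lemma \ref{lem:min}.
\item[(b)] For all large $n$, $g(x,e)=0$ if $3R_n\le x\le4R_n$ and $0\le e\le nR_n$.
\item[(c)] For all large $n$, and $y,s$ as in \eqref{eq:gn}, $|g-g_n|\le R_n\psi_n(y/2)$ if $0<y\le2$ and $|s|\le1$.
\end{itemize}
\end{lemma}
\begin{pf}
See Appendix \ref{app:g}.
\end{pf}

The idea is as follows. A lowest agent with negative gain runs away from its neighbors, so the others have to catch it. For large $n$, the term $g_n$ makes them do so before it passes $-R_n$. Its positive part drives agents of $Q$ down, and $\psi_n$ is so steep that those who lag behind move much faster than the lowest one. The same part drives agents of $P$ up, until they meet the stronger negative part, which pulls them along. The main difficulty is to show that switching never brings an agent of $Q$ into the negative part, where it would be pushed away.

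\begin{theorem}\label{thm:main}
Let any number of SI agents satisfy Assumptions \ref{as:graph} and \ref{as:gain}, and let $u_i=g(x_i,e_i)$ with $g$ given by \eqref{eq:law}. Then, from every initial state, all $x_i$ and $u_i$ are bounded and the $x_i$ converge to a common limit.
\end{theorem}

\begin{pf}
By Lemmas \ref{lem:min} and \ref{lem:g}(a) it suffices to prove that $x$ is bounded. After a shift of time we may assume that $m$ is monotone on $[0,\infty)$.

Suppose first that $m$ is nondecreasing. Take a large $n\ge5\Lambda$ with all $|x_i(0)|\le R_n$. Whenever $\max_kx_k\in[3R_n,4R_n]$, an agent that attains the maximum has $0\le e_i\le5\Lambda R_n$, and it is at rest by Lemma \ref{lem:g}(b). Hence $-R_n\le x_i\le3R_n$ at all times.

From now on $m$ is nonincreasing. The letter $C$ denotes constants that depend only on $N,\Lambda,T,\tau$ and the gains. We take $n$ large in terms of these quantities, $K$ and $x(0)$. Write
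\[
\psi=\psi_n,\qquad\delta=n^{-4},\qquad y_i=1+x_i/R_n,\qquad s_i=e_i/(x_i+R_n),\qquad\mu=\min_iy_i .
\]
Since $|y_i(0)-1|\le n^{-5}$, the inequalities
\begin{equation}\label{eq:inv}
\mu>0,\qquad y_i<(1+n^{-1})\mu\quad(i\in P),\qquad y_i<(1+n^{-3})\mu\quad(i\in Q)
\end{equation}
hold at $t=0$. As $\mu$ is nonincreasing, they imply $0<y_i\le2$, and so $|x_i|\le R_n$. It is therefore enough to show that they hold forever. Suppose that they first fail at a time $t^*$.

\emph{Step 1: Speed estimates.} Before $t^*$ we have $y_i\le2\mu$ and $|s_i|\le\Lambda/n\le1$. Lemma \ref{lem:g}(c) gives
\begin{equation}\label{eq:dyn}
\dot y_i=b_i\big[\psi(y_i)\,\theta(|s_i|/\delta)-\psi(4y_i)\,\theta(n^2s_i)+w_i\big],\qquad|w_i|\le\psi(\mu).
\end{equation}
By \eqref{eq:small},
\begin{equation}\label{eq:slow}
|\dot y_i|\le Cn^{-10}y_i .
\end{equation}
Thus $\mu^*:=\mu(t^*)>0$, and some agent $i_*$ attains equality in \eqref{eq:inv} at $t^*$. We speak of Case P or Case Q according to the set that contains $i_*$.

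Since $s_i\le\Lambda(y_i-\mu)/\mu$, the negative term of \eqref{eq:dyn} vanishes near the minimum:
\begin{equation}\label{eq:off}
y_i\le(1+n^{-2}/\Lambda)\mu\quad\Longrightarrow\quad s_i\le n^{-2}\ \text{ and }\ \theta(n^2s_i)=0 .
\end{equation}
This covers all agents of $Q$ and every lowest agent. Consequently
\begin{equation}\label{eq:speeds}
|\dot\mu|\le2\overline b\psi(\mu),\qquad\dot y_i\le2\overline b\psi(y_i)\quad(i\in P),\qquad\dot y_i\le\overline b\psi(\mu)\quad(i\in Q).
\end{equation}

\emph{Step 2: A long interval before $t^*$.} Let $\lambda=2$ in Case P and $\lambda=1+2\delta$ in Case Q. Define
\[
\Delta=\frac{\delta\mu^*}{2\overline b\,\psi(\lambda\mu^*)},\qquad J=[t^*-\Delta,t^*]\cap[0,\infty),\qquad h_i=\frac{y_i}{\mu^*}-1 .
\]
By \eqref{eq:speeds}, $|\dot\mu|\le\delta\mu^*/\Delta$ as long as $\mu\le\lambda\mu^*$. Going backwards from $t^*$ and using $1+\delta<\lambda$, we get $\mu^*\le\mu\le(1+\delta)\mu^*$ on $J$. Together with \eqref{eq:inv}, this gives
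\begin{equation}\label{eq:h}
0\le h_i\le2/n,\qquad\min_ih_i\le\delta\qquad\text{on }J .
\end{equation}
By \eqref{eq:speeds} again, $\dot h_i\le\delta/\Delta$ on $J$ for every $i\in P$ in Case P, and for every $i\in Q$ in Case Q. Hence, throughout $J$,
\begin{equation}\label{eq:star}
h_{i_*}\ge n^{-1}-\delta\quad\text{(Case P)},\qquad n^{-3}-\delta\le h_{i_*}\le2n^{-3}\quad\text{(Case Q)},
\end{equation}
where the upper bound comes from \eqref{eq:inv}. In both cases $y_{i_*}\ge(1+n^{-3}/2)\mu$ on $J$, which is false at $t=0$. So $J$ has the full length $\Delta$. By \eqref{eq:small}, $\Delta\ge n^6/C\ge T$.

\emph{Step 3: Large errors are rare in $J$.} In Case P let $B_i=\{t\in J:s_i\ge2n^{-2}\}$. This set is empty for $i\in Q$ by \eqref{eq:off}. For $i\in P$, \eqref{eq:dyn} gives
\[
\dot y_i\le\delta\mu^*/\Delta-\underline b\,\psi(4\mu^*)1_{B_i}\qquad\text{on }J.
\]
Integrating and using \eqref{eq:h}, we get $\psi(4\mu^*)|B_i|\le C\mu^*$. As $\mu^*\le1+n^{-5}$,
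\[
\frac{|B_i|}{\Delta}\le Cn^4\frac{\psi(2\mu^*)}{\psi(4\mu^*)}\le Cn^4\exp(-n^5/8).
\]

In Case Q let $I=(3\delta,\,n^{-2}/\Lambda)$ and $B_i=\{t\in J:h_i\in I,\ |s_i|\ge2\delta\}$. Let $\hat h_i$ be the projection of $h_i$ onto the closure of $I$. Its derivative is $\dot h_i$ where $h_i\in I$, and zero elsewhere. Where $h_i\in I$, \eqref{eq:off} applies because $\mu^*\le\mu$. So for every $i\in\mathcal V$,
\[
\frac{\mu^*}{b_i}\frac{d\hat h_i}{dt}\ge\psi\big((1+3\delta)\mu^*\big)1_{B_i}-\psi(\lambda\mu^*)\qquad\text{on }J.
\]
Integration gives $\psi((1+3\delta)\mu^*)|B_i|\le\mu^*/\underline b+\Delta\psi(\lambda\mu^*)\le C\mu^*$, and therefore
\[
\frac{|B_i|}{\Delta}\le Cn^4\frac{\psi((1+2\delta)\mu^*)}{\psi((1+3\delta)\mu^*)}\le Cn^4\exp(-n/2).
\]

\emph{Step 4: A good window.} Let $B=\bigcup_iB_i$. The interval $J$ contains at least $\Delta/(2T)$ non-overlapping intervals of length $T$. By Step 3, one of them, $W$, satisfies $|W\cap B|\le2T|B|/\Delta<\tau$. Let $\mathcal H$ be the graph of all edges that are present at some time in $W\setminus B$. It is strongly connected by Assumption \ref{as:graph}(iii).

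Let $H_i$ be the value of $h_i$ at the start of $W$. By \eqref{eq:slow}, $|h_i-H_i|\le\delta$ on $W$. Since $\sum_ka_{ik}(h_i-h_k)=(1+h_i)s_i$, we obtain
\begin{equation}\label{eq:frozen}
\Big|\sum_ka_{ik}(t)(H_i-H_k)-(1+h_i(t))s_i(t)\Big|\le2\Lambda\delta\qquad(t\in W).
\end{equation}
In the last two steps, Lemma \ref{lem:prop} is applied to each edge of $\mathcal H$ at a time in $W\setminus B$ when that edge is present.

\emph{Step 5: Case P is impossible.} By \eqref{eq:frozen}, $\sum_ka_{ik}(t)(H_i-H_k)\le5n^{-2}$ for all $i$ and all $t\in W\setminus B$. Put $z_k=\max_lH_l-H_k$. Starting from an agent with $z_i=0$, we can reach every agent by passing fewer than $N$ times to a neighbor in $\mathcal H$. Lemma \ref{lem:prop} then gives $\max_lH_l-\min_lH_l\le Cn^{-2}$. By \eqref{eq:h} and \eqref{eq:star} this difference is at least $n^{-1}-2\delta$, a contradiction.

\emph{Step 6: Case Q is impossible.} Put $\varepsilon=6\Lambda\delta$. If $5\delta\le H_i\le n^{-2}/(2\Lambda)$, then $h_i\in I$ throughout $W$, and \eqref{eq:frozen} gives
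\begin{equation}\label{eq:harm}
\Big|\sum_ka_{ik}(t)(H_i-H_k)\Big|\le\varepsilon\qquad(t\in W\setminus B).
\end{equation}
Call a sequence of distinct agents a \emph{chain} if each is a neighbor in $\mathcal H$ of the one before it, and all except possibly the last have $H_i\ge5\delta$. Let $S$ be the set of agents that lie on chains starting at $i_*$.

On such a chain, the agent $k$ reached after $l<N$ steps satisfies
\[
H_k+\varepsilon\le(2\Lambda^2)^l(2n^{-3}+\varepsilon)\le n^{-2}/(2\Lambda).
\]
For $l=0$ this follows from \eqref{eq:star}. If it holds for an agent that is not the last, then \eqref{eq:harm} holds for that agent, and Lemma \ref{lem:prop} with $z=H$ gives it for the next one. Hence every $i\in S$ with $H_i\ge5\delta$ satisfies \eqref{eq:harm}. By the definition of $S$, all neighbors in $\mathcal H$ of such an agent belong to $S$.

Let $\bar H=\max_{i\in S}H_i$, so that $\bar H\ge n^{-3}-\delta$. Since $\mathcal H$ is strongly connected and $\min_iH_i\le\delta$, some chain leads from a maximizer in $S$ to an agent with $H_k<5\delta$. This chain stays in $S$, where $z=\bar H\mathbf 1-H$ is nonnegative. Applying Lemma \ref{lem:prop} along it gives $\bar H-5\delta\le C\varepsilon$. Thus $\bar H\le Cn^{-4}$, a contradiction.

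So \eqref{eq:inv} holds for all $t\ge0$, and $x$ is bounded.
\end{pf}

\begin{remark}
By Lemma \ref{lem:g}(a), the linear protocol $u_i=-e_i$ can be made insensitive to the gain signs by changing it only outside an arbitrarily large disc. We do not propose \eqref{eq:law} as a practical controller. The bound $R_n$ is enormous, and no convergence rate is claimed. The nonlinear PI law of \cite{wps} has a far better bound on the states, which does not depend on the graph.
\end{remark}

\subsection{Lower bounds for SI agents}

Dynamic controllers can work with a spanning tree \cite{gwang,wps2}. Static ones cannot, even if they differ between agents, are designed for the given graphs, and see each neighbor separately.

\begin{theorem}\label{thm:necessary}
Suppose that the union of $\mathcal G_1,\ldots,\mathcal G_M$ is not strongly connected. While $\mathcal G_\ell$ is active, let SI agent $i$ apply any locally Lipschitz function $g_{i\ell}$ of its own position and its neighbors' positions. Activate the graphs periodically in the order $1,\ldots,M,M,\ldots,1$, for one time unit each. Then, for every gain vector $b$, bounded consensus fails for $b$ or for $-b$.
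\end{theorem}

\begin{pf}
Suppose that it holds for both. If $x(t)$ is a solution for $b$ on $[0,2M]$, then $x(2M-t)$ is a solution for $-b$, and conversely. So the period map $\Pi$ for $b$ is a homeomorphism of $\mathbb R^N$, and $\Pi^{-1}$ is the period map for $-b$. Let $\Omega$ be the set of limit points of one forward orbit of $\Pi$. It is nonempty and compact, it consists of multiples of $\mathbf 1$, and $\Pi(\Omega)=\Omega$.

Some nonempty set $S\subsetneq\mathcal V$ receives no edge from outside in any of the graphs. Let $\mathcal X$ be the set of states that coincide on $S$ with a point of $\Omega$. It is closed and unbounded. The agents of $S$ evolve independently of the others, so $\Pi$ and $\Pi^{-1}$ map $\mathcal X$ into itself. Consensus now implies that $\operatorname{dist}(\Pi^jx,\Omega)\to0$ as $j\to\pm\infty$ for every $x\in\mathcal X$.

We finish with a standard argument for dissipative systems \cite{hale}. The set $U=\{x\in\mathcal X:\operatorname{dist}(x,\Omega)\le1\}$ is compact, and each of its points has a later iterate at distance less than $1$ from $\Omega$. By continuity and compactness there is $j_0$ such that every point of $U$ returns to $U$ within $j_0$ steps. All forward iterates of $U$ therefore lie in the compact set $\bigcup_{j=0}^{j_0}\Pi^j(U)$. But every point of $\mathcal X$ has a backward iterate in $U$. Hence $\mathcal X$ is bounded, a contradiction.
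\end{pf}

\begin{corollary}\label{cor:iff}
Let $\mathcal G_1,\ldots,\mathcal G_M$ be weighted digraphs, $M\ge1$. There is a memoryless law that achieves bounded consensus of SI agents for all nonzero gains and all regular switchings among these graphs if and only if their union is strongly connected.
\end{corollary}
\begin{pf}
Combine Remark \ref{rem:regular} with Theorems \ref{thm:main} and \ref{thm:necessary}.
\end{pf}

Nussbaum \cite{nussbaum} showed that rational controllers with one state cannot stabilize all scalar linear plants of unknown sign. A restriction of the same kind holds here.

\begin{theorem}\label{thm:semi}
Suppose that a noninvasive memoryless law $g$ achieves bounded consensus of two SI agents for all $b_1,b_2\in\{-1,1\}$ and all constant weights $a_{12},a_{21}>0$. Then $g$ is not semialgebraic. In particular, it is neither polynomial nor rational.
\end{theorem}

\begin{pf}
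We may assume \eqref{eq:pos}. Take unit weights, $b_2=-1$ and $x_2(0)<x_1(0)$. States with $x_1=x_2$ are equilibria, so $x_2<x_1$ at all times. Thus $x_2$ decreases strictly to a limit $x^*<x_2(0)$, and $x_1$ tends to $x^*$ from above. It follows that $b_1g(x_1,e_1)=\dot x_1<0$ at arbitrarily late times, while $e_1>0$ and $(x_1,e_1)\to(x^*,0)$.

Both the sign of $b_1$ and $x_2(0)$ are arbitrary. So each of the sets $\{e>0,\ g>0\}$ and $\{e>0,\ g<0\}$ has limit points $(x^*,0)$ with $x^*$ arbitrarily negative. If $g$ were semialgebraic, cylindrical decomposition \cite{bcr} would give a number $\xi$ and a positive continuous function $\beta$ such that the sign of $g$ is constant on $\{x<\xi,\ 0<e<\beta(x)\}$. One of the two sets would then have no limit point $(x^*,0)$ with $x^*<\xi$.
\end{pf}

\subsection{A lower bound for DI agents}

Inertia lets DI agents overtake one another, and switching can turn this into a sustained oscillation.

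\begin{theorem}\label{thm:di}
Let $\rho>0$, and let $u_i=g(x_i,v_i,r_i)$ be any noninvasive memoryless law. Then there are nonzero gains and a fixed or periodic topology on two DI agents, with regular switching and a jointly strongly connected basis, for which the law does not achieve consensus.
\end{theorem}

\begin{pf}
Suppose otherwise. By Lemma \ref{lem:side} we may assume \eqref{eq:pos}.

Assume first that $G\ge0$ everywhere. Take unit weights, $b_1=1$, $b_2=-1$, and start at rest with $x_1>x_2$. On each compact time interval, the Lipschitz property gives $\dot v_1\ge-\kappa|v_1|$ and $\dot v_2\le\kappa|v_2|$ for some $\kappa$. So $v_1\ge0\ge v_2$ forever, and consensus fails. Hence there are $x^\circ$ and $r^\circ>0$ with
\[
G(x^\circ,r^\circ)<0<G(x^\circ,-r^\circ).
\]

For small $\varepsilon>0$ take $b_1=b_2=\varepsilon^2$, and give each edge, when present, the weight $r^\circ/(2\rho\varepsilon)$. In the coordinates $x_i=x^\circ+\varepsilon X_i$, $v_i=\varepsilon^2V_i$, the closed loop is
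\[
\dot X_i=\varepsilon V_i,\qquad\dot V_i=g(x^\circ+\varepsilon X_i,\ \varepsilon^2V_i,\ r_i).
\]
Here $r_i=\frac{r^\circ}{2}[X_i-X_k+\varepsilon(V_i-V_k)/\rho]$ while $i$ listens to the other agent $k$, and $r_i=0$ otherwise. Put $F_i(X)=G(x^\circ,r^\circ(X_i-X_k)/2)$. We use two operations.
\begin{itemize}
\item In a \emph{kick} with durations $d_1,d_2>0$, both agents start listening together and agent $i$ stops after time $d_i$. As $\varepsilon\to0$, a kick leaves $X$ unchanged and adds $d_iF_i(X)$ to $V_i$.
\item In a \emph{coast}, no edge is present for time $2/\varepsilon$. Since $g$ is locally Lipschitz and noninvasive, $\dot V=O(\varepsilon^2)$. As $\varepsilon\to0$, a coast maps $(X,V)$ to $(X+2V,V)$.
\end{itemize}
Both limits are uniform for states and durations in compact sets.

Let $p=(1,-1)$. The components of $F(p)$ have signs $(-,+)$, and those of $F(-p)$ have signs $(+,-)$. So for $z=(V',V'')$ in a small closed ball $D\subset\mathbb R^4$ centered at $z_0=(-p,p)$, the numbers
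\[
d_i=\frac{V_i'-p_i}{F_i(p)},\qquad d_i'=\frac{V_i''-V_i'}{F_i(p+2V')}
\]
are positive and continuous in $z$. Start from $(X,V)=(p,p)$ and apply a kick with durations $d$, a coast, a kick with durations $d'$, and another coast. For small $\varepsilon$ the final state $\Phi_\varepsilon(z)$ is continuous on $D$. As $\varepsilon\to0$ it converges uniformly to
\[
\Phi_0(z)=(p+2V'+2V'',\ V'').
\]
The map $\Phi_0$ is affine and invertible, and $\Phi_0(z_0)=(p,p)$. For small $\varepsilon$, the map $z\mapsto z_0+z-\Phi_0^{-1}(\Phi_\varepsilon(z))$ therefore sends $D$ into itself. By Brouwer's theorem it has a fixed point $z$, and there $\Phi_\varepsilon(z)=(p,p)$.

Repeating these four operations gives a periodic solution with $x_1-x_2=2\varepsilon$ at the start of every period. The topology is periodic and uses at most four graphs, so the switching is regular. One of these graphs has both edges, so the basis is jointly strongly connected. This contradicts the supposition.
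\end{pf}

\begin{remark}\label{rem:one}
One controller state is enough for DI agents. Setting $\lambda_2=0$ in \cite[Theorem 2]{wps} gives, with $q_i=v_i+\rho x_i$ and $\lambda_1>0$,
\[
u_i=\sigma_i\cos(\sigma_i)\big[(\rho+1)v_i+\lambda_1q_ir_i^2\big],\qquad\sigma_i=\tfrac12q_i^2+\tfrac\rho2x_i^2+z_i,\qquad\dot z_i=\lambda_1q_i^2r_i^2+v_i^2,\quad z_i(0)=0 .
\]
That theorem asserts bounded consensus for all nonzero gains under regular switching with a jointly strongly connected basis. Its proof uses $\lambda_2>0$ only to bound the second integrator, which is now absent, so it applies unchanged. The lower bound of Theorem \ref{thm:di} is therefore attained.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples show that neither the lower bound on the weights nor the uniform window $T$ can be removed from Assumption \ref{as:graph}, whichever noninvasive law is used. Let $g$ be a noninvasive memoryless SI law that satisfies the hypothesis of Lemma \ref{lem:side}, normalized as in \eqref{eq:pos}. An agent with no neighbor is then at rest. We may assume that the solutions below do not escape in finite time, since that would already be a failure.

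\begin{example}[Weak links]
Take $b=(1,-1,-1)$ and $x(0)=(0,0,-1)$. We build the topology in rounds of three stages, keeping $\min\{x_1,x_2\}=0$ and $x_3\le-1$. Only the edges mentioned are present.
\begin{enumerate}
\item For one time unit, agent $3$ listens to both others with unit weights. By \eqref{eq:pos} it moves down.
\item The higher of agents $1$ and $2$ (either one, if they tie) listens to agent $3$ with unit weight for one time unit. If before the end it is at $0$ with negative velocity, it is disconnected, and the other agent listens to agent $3$ for one time unit instead. That agent has the same position and error and the opposite gain. It thus starts upwards, and it continues so because its equation is scalar and autonomous. Let $i$ be the agent that listened for the full unit, and $k$ the other one. Then $x_i\ge x_k=0$.
\item For one time unit, agent $k$ listens with weights $a_{ki}=|x_3|/(x_i+|x_3|)$ and $a_{k3}=x_i/(x_i+|x_3|)$. Then $e_k=0$, so nobody moves.
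\end{enumerate}
One of the weights in the last stage is at least $1/2$, and a round lasts at most four time units. So Assumption \ref{as:graph}(i) holds with $\Lambda=2$. Part (iii) holds with $T=8$ and $\tau=1$, even if only weights of at least $1/2$ are counted. Yet $x_1-x_3\ge1$ at all times.
\end{example}

\begin{example}[Unbounded reactivation times]
Take $b=(1,-1)$ and $x_1(0)>x_2(0)$. This order is preserved, because states with $x_1=x_2$ are equilibria. Let $\mathcal G_1$ have both edges and let $\mathcal G_2$ have only the edge $(1,2)$, all with unit weight. Under $\mathcal G_2$ agent $1$ rests, and by \eqref{eq:pos} agent $2$ moves down past any given level. Alternately activate $\mathcal G_1$ for one time unit, and $\mathcal G_2$ until at least one unit has passed and $x_1-x_2\ge1$. The basis is jointly strongly connected, the dwell time is at least one, and both graphs recur forever, but consensus fails. For a related failure of averaging with known signs, see \cite{moreau}.
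\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the topologies of \cite{wps}, SI agents with unknown and non-identical control directions reach consensus without a controller state or a clock. For regular switching, a strongly connected union is exactly what memoryless laws need for bounded consensus. DI agents with noninvasive, locally Lipschitz laws based on the signals of \cite{wps} need exactly one controller state. We do not know whether a memoryless DI law exists on fixed graphs, or when the position and velocity errors are available separately. It is also open how small the transients of a memoryless SI law can be made.

\appendices

\section{Proof of Lemma \ref{lem:side}}\label{app:side}
\begin{pf}
Let $Z_+$ be the set of $x$ such that $G(x,e)=0$ for some $e>0$, and define $Z_-$ in the same way with $e<0$. Suppose that $x_1\in Z_+$, $x_2\in Z_-$ and $x_1>x_2$. Place the agents at these points, at rest in the DI case. The weights $a_{12},a_{21}>0$ can then be chosen so that both inputs vanish, which gives an equilibrium without consensus. Hence no point of $Z_+$ exceeds a point of $Z_-$.

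If both sets are nonempty, it follows that $Z_+$ is bounded above and $Z_-$ is bounded below. For some $\xi>0$, $G$ then has a constant nonzero sign on each of $[\xi,\infty)\times(0,\infty)$ and $(-\infty,-\xi]\times(-\infty,0)$. Choose the gains so that $b_1G>0$ on the first set and $b_2G<0$ on the second, and start from $x_1=\xi$, $x_2=-\xi$. SI agents then move apart forever.

For DI agents, take also $v_1(0)=1$ and $v_2(0)=-1$. At the first time when a velocity vanishes we would have $x_1\ge\xi$, $x_2\le-\xi$ and $r_1>0>r_2$. Then $v_1=0$ forces $\dot v_1>0$, and $v_2=0$ forces $\dot v_2<0$. Neither can happen at a first zero, so DI agents also move apart forever. Therefore $Z_+$ or $Z_-$ is empty.
\end{pf}

\section{Proof of Lemma \ref{lem:min}}\label{app:min}
\begin{pf}
Solutions exist on $[0,\infty)$ because the right-hand side grows at most linearly. We have $g(x,e)\ge-c\max\{e,0\}$ and $e_i\le\Lambda(x_i-m)$, so $u_i\ge-c\Lambda(x_i-m)$. With $\kappa=c\Lambda\overline b$,
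\begin{equation}\label{eq:onesided}
\dot x_i\ge-\kappa(x_i-m)\quad(i\in P),\qquad\dot x_i\le\kappa(x_i-m)\quad(i\in Q),\qquad|\dot x_i|\le\kappa\max_k(x_k-m).
\end{equation}
If $P$ is empty, then $\dot m\le0$. If at every time an agent of $P$ attains the minimum, then $\dot m\ge0$. In the remaining case, $d=\min_{i\in P}x_i-m$ is positive at some time $t_0$. While $d>0$, the minimum is attained in $Q$, so $\dot m\le0$ and $\dot d\ge-\kappa d$. Hence $d$ stays positive, and $m$ is nonincreasing after $t_0$.

Now let $x$ be bounded, so that $m$ has a limit $x^*$. Suppose that for some $t_j\to\infty$ the states $x(t_j)$ tend to a point other than $x^*\mathbf 1$. By the Arzel\`a--Ascoli theorem we may assume that $x(t_j+t)-x^*\mathbf 1$ converges, locally uniformly in $t\in\mathbb R$, to a Lipschitz function $h(t)$. Then $\min_ih_i(t)=0$ for all $t$, and $h(0)\ne0$. Passing to the limit in the integral form of \eqref{eq:onesided} gives
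\[
\dot h_i\ge-\kappa h_i\quad(i\in P),\qquad\dot h_i\le\kappa h_i\quad(i\in Q),\qquad|\dot h_i|\le\kappa\max_kh_k .
\]
By the third inequality, $h(t)\ne0$ for all $t$. By the first two, the zero set of each $h_i$ is empty, a half-line or $\mathbb R$. So there is a compact interval $W$ of length $T$ on which $Z=\{i:h_i(t)=0\}$ does not change. The set $Z$ is neither empty nor all of $\mathcal V$, and there is $\gamma>0$ with $h_k\ge2\gamma$ on $W$ for all $k\notin Z$.

By Assumption \ref{as:graph}(iii), after passing to a subsequence, one edge $(k,i)$ with $i\in Z$ and $k\notin Z$ is present for a time of at least $\tau$ in every interval $t_j+W$. For large $j$, while it is present,
\[
e_i\le\Lambda(x_i-m)-(x_k-m)/\Lambda\le-\gamma/\Lambda .
\]
By \eqref{eq:pos} and compactness, $u_i\ge\gamma'$ at these times, with $\gamma'>0$ independent of $j$. On the rest of $t_j+W$ we have $u_i\ge-c\Lambda(x_i-m)$, and this bound tends to zero uniformly. Thus $\liminf_j\int_{t_j+W}u_i\,dt\ge\tau\gamma'$. But the integral is the increment of $x_i/b_i$ over $t_j+W$, which tends to zero because $h_i=0$ on $W$. This contradiction shows that $x(t)\to x^*\mathbf 1$.
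\end{pf}

\section{Proof of Lemma \ref{lem:g}}\label{app:g}
\begin{pf}
(a) The function $g_n$ is smooth for $y>0$, since $\theta$ vanishes near zero. As $y\downarrow0$, each of its partial derivatives is bounded, locally uniformly in $e$, by a constant times $\psi_n(4y)$ times a power of $1/y$. These bounds tend to zero, so $g_n$ is $C^\infty$ on the plane. The same argument applies to $E$ as $e\uparrow0$.

For $j\ge1$, $g_j$ vanishes on the rectangle
\[
\mathcal D_j=\{|x|\le R_j/2,\ |e|\le R_j/(2j^4)\},
\]
because $|s|\le j^{-4}$ there. Any compact set lies in $\mathcal D_j$ for all large $j$, so the sum in \eqref{eq:law} is locally finite and $g$ is $C^\infty$. By the choice of $n_0$, $g=g_0=-e$ on the disc of radius $K$. For $e<0$ we have $g_0>0$ and $g_n\ge0$, which gives \eqref{eq:pos}.

Where $g_n\ne0$ we have $0<y<4$ and $R_ny\le n^4|e|$. By \eqref{eq:small}, $|g_n|\le R_n\psi_n(4y)\le128n^{-6}|e|$. Also $|g_0|\le|e|$, because $\exp(-1/|e|)\le|e|$. Summing gives $|g|\le c|e|$.

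(b) We have $R_j/R_{j-1}\ge\exp(j^6)$ for $j\ge2$. So for large $n$ the set $\{|x|\le4R_n,\ |e|\le nR_n\}$ lies in $\mathcal D_j$ for every $j>n$. The terms with $j>n$ therefore vanish on the regions in both (b) and (c). For $x\ge3R_n$ and $e\ge0$, the terms with $n_0\le j\le n$ vanish through the factor $1-\theta(y/2)$, and $g_0=0$.

(c) Here $|e|\le R_ny$, and only the terms with $j<n$ have to be estimated. If $y\le1/2$, then $x\le-R_n/2\le-R_{n-1}$. Thus $g_j=0$ for $n_0\le j<n$, $\chi=0$, and
\[
0\le g_0\le\exp\big(-R_n/(4y)\big)\le\exp(-2n^5/y)=\psi_n(y/2).
\]
If $y\ge1/2$, we use that $|g_j|\le R_j$ for $j\ge1$ and that $g_0$ is bounded. For large $n$ this gives
\[
|g-g_n|\le nR_{n-1}\le R_n\exp(-4n^5)\le R_n\psi_n(y/2).
\]
\end{pf}

\end{document}
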